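# ReLU neural network approximation to piecewise constant functions with curved interfaces: sharp rates at every depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well ReLU neural networks (NNs) with unrestricted weights approximate a unit jump across a curved interface in $\mathbb R^d$, $d\ge2$, in the $L^p$ norm with $2\le p<\infty$. Fix the number $L$ of hidden layers, and let their widths $n_1,\dots,n_L$ exceed a constant. For an ellipsoidal interface, the $p$-th power of the best error has the exact order $(n_1\cdots n_{L-1})^{-2}n_L^{-\gamma}$, where $\gamma=2-2/p$ for $d=2$ and $\gamma=1/(d-2+2/p)$ for $d\ge3$. The lower bound holds for every interface containing a smooth piece of nonzero Gaussian curvature. For equal widths, the resulting exponent $2L-2+\gamma$ is exact for every smooth closed interface when $p=2$, and for those with nowhere vanishing Gaussian curvature when $p>2$.

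## 1. Introduction

Let $\Omega=(0,1)^d$, $d\ge 2$, be split by an interface $\Gamma$ into disjoint open sets $\Omega_1$ and $\Omega_2$, and let

$$
\chi(\mathbf x)=\begin{cases}0,&\mathbf x\in\Omega_1,\\ 1,&\mathbf x\in\Omega_2.\end{cases}
$$

Such functions model classifiers and the discontinuities of solutions to conservation laws. To approximate them by NNs, one must decide how many layers to use and how to distribute the neurons among them.

For an interface of class $C^\beta$, Petersen and Voigtlaender [13] reached accuracy $\varepsilon$ in $L^p$ with

$$
O\big(\varepsilon^{-p(d-1)/\beta}\big) \tag{1.1}
$$

nonzero weights and a depth that grows with $\beta$. Interfaces of Barron type were treated with three hidden layers in [6]. Cai, Choi, and Liu [3] asked how many hidden layers are required, and how many neurons in each. They showed that two hidden layers suffice when $\Gamma$ can be approximated by a polyhedral surface, and gave an explicit $d$–$n$–$1$–$1$ network for a convex polytope with $n$ faces. For a polyhedral interface, one fixed architecture therefore reaches every accuracy (see also [8]). For a sphere, their construction bounds the $p$-th power of the error by $O(n^{-2/(d-1)})$. No lower bound is proved in [3].

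The usual depth-dependent lower bounds count affine pieces along lines [13, 16, 18, 19]. They treat all hidden layers alike. For one hidden layer, finer bounds come from ridge approximation [10, 12]. Separations between depths in growing dimension are known for the indicator of a ball, with one against two hidden layers [16], and for specially constructed targets at greater depths [15]. Every ReLU network can also be rewritten with two hidden layers [2], so the value of further layers is entirely a question of size. These results do not give the approximation order of a curved jump with two or more hidden layers.

This paper considers the questions of [3] for curved interfaces, in the following form:

1. What accuracy is possible with a given number of hidden layers?
2. How does that accuracy depend on the width of each layer?

For $2\le p<\infty$, an ellipsoidal interface, and $L$ hidden layers whose widths exceed a constant, we prove that

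$$
\inf_{\mathcal N}\|\chi-\mathcal N\|_{L^p(\Omega)}^p\asymp\frac1{(n_1\cdots n_{L-1})^2\,n_L^{\gamma}},
\qquad
\gamma=\begin{cases}2-2/p,&d=2,\\[1mm] \dfrac1{d-2+2/p},&d\ge3.\end{cases} \tag{1.2}
$$

In particular, $\gamma=1/(d-1)$ in the least-squares case $p=2$. Every hidden layer but the last contributes the exponent $2$, in any dimension, and the last contributes strictly less.

The lower bound needs only one smooth piece of $\Gamma$ with nonzero Gaussian curvature. For $p=2$ and equal widths, the exponent in (1.2) is exact for **every** smooth closed interface. For $p>2$ it is exact for those whose Gaussian curvature vanishes nowhere. Each of these interfaces thus separates every depth from the next. For $L=1$ and $p=2$, the exponent is the one suggested by the ridge and ridgelet literature [4, 10, 12]. The contribution here is the law for all depths and widths, and its dependence on $p$.

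The lower bound rests on a family of compactly supported directional filters, all of which map a given sum of $n$ ridge functions into one $n$-dimensional space. This argument is in the spirit of Sylvester's catalecticant bound. The upper bound uses the first $L-1$ layers to produce tangent planes of $\Gamma$ on a very fine grid, and the last layer to superpose thin slabs along them.

Several ingredients are borrowed: the flat filter polynomials of [7], the parabolic decomposition of [5, 17], the sampling arguments of Maurey, Barron [1], and Makovoz [11], and the self-similarity of the parabola exploited in [19]. As in [3], first-layer hyperplanes are used to confine later neurons to a convex region.

Section 2 describes the networks, and Section 3 states the results. Sections 4 and 5 prove the lower and the upper bound. Section 6 gives examples.

## 2. ReLU neural network functions

Let $\sigma(t)=\max\{0,t\}$. A $d$–$n_1$–$\cdots$–$n_L$–$1$ ReLU NN function has the form

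$$
\mathcal N=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,
$$

where $A_l:\mathbb R^{n_{l-1}}\to\mathbb R^{n_l}$ are arbitrary affine maps, $n_0=d$, $n_{L+1}=1$, and $\sigma$ acts componentwise. The three-layer networks of [3] have $L=2$. Put

$$
\mathcal E(n_1,\dots,n_L)=\inf_{\mathcal N}\|\chi-\mathcal N\|_{L^p(\Omega)}^p .
$$

A *cell* is the set of all points at which the neurons of the first $L-1$ hidden layers have inputs of prescribed signs in $\{-,0,+\}$. By induction on the layers, a cell is convex and the outputs of those layers are affine on it. Hence $\mathcal N$ agrees on each cell with a $d$–$n_L$–$1$ ReLU NN function.

Let $\Theta=\mathbf 1_{[0,\infty)}$. A *gated network* of widths $k_1,\dots,k_L$ is a sequence of function spaces $V_0,\dots,V_L$ on $\Omega$. Here $V_0$ consists of the affine functions, and $V_l$ is spanned by $1$ and by $k_l$ units

$$
c\,\Theta(f),\qquad c,f\in V_{l-1}.
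$$

Related units occur in the output layer of the networks in [9]. All these functions are bounded. A single unit with $f=1$ carries a function from one layer to the next.

**Lemma 2.1.** *Every element of $V_L$ is a limit in $L^p(\Omega)$ of $d$–$2k_1$–$\cdots$–$2k_L$–$1$ ReLU NN functions.*

*Proof.* The expression

$$
\epsilon^{-1}\big[\sigma(f+\sqrt\epsilon+\epsilon c)-\sigma(f+\sqrt\epsilon)\big]
$$

is bounded in modulus by $|c|$ and tends pointwise to $c\,\Theta(f)$ as $\epsilon\to0$. It therefore converges in $L^p$. For fixed $\epsilon$ it is Lipschitz in $(c,f)$, so $c$ and $f$ may be replaced by $L^p$ approximations from the preceding layer. Induction on the layers finishes the proof. ∎

If $I,c,f\in V_{l-1}$, the function $I$ is integer-valued, $i\in\mathbb Z$, and $\Lambda>\sup|f|$, then

$$
\mathbf 1_{\{I=i\}}\,c\,\Theta(f)=c\,\Theta\big(f+\Lambda(I-i)\big)-c\,\Theta(I-i-1). \tag{2.1}
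$$

Thus a unit can be restricted to a level set of $I$ at the cost of one more unit.

## 3. Main results

Throughout, $d\ge2$, $m=d-1$, $L\ge1$, $2\le p<\infty$, and $\gamma$ is given by (1.2). Smooth means $C^\infty$. Constants may depend on $d,p,L,\Gamma$, and on $\eta$ where it occurs, but never on the widths. We will use

$$
\gamma<2,\qquad \gamma\le\frac p2,\qquad \frac{mp}2\le\frac{p-1}{\gamma}. \tag{3.1}
$$

The second inequality is strict unless $d=p=2$. The third is an equality for $m=1$, and for $m\ge2$ its two sides differ by $(p-2)\big(\frac{m-2}2+\frac1p\big)$. It implies $1/\gamma\ge m/2$.

**Lemma 3.1.** *Suppose that, near some point of $\Omega$, the interface is a smooth hypersurface of nonzero Gaussian curvature with $\Omega_1$ and $\Omega_2$ on opposite sides. Then, for all widths,*

$$
\mathcal E(n_1,\dots,n_L)\gtrsim(n_1\cdots n_{L-1})^{-2}n_L^{-\gamma}.
$$

The proof occupies Section 4.

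**Lemma 3.2.** *Let $\Omega_1=\Omega\cap D$, where $D\subset\mathbb R^d$ is a bounded open set with smooth boundary. If $p>2$, assume that the Gaussian curvature of $\partial D$ vanishes nowhere.*

*(a) If $L=1$ or $D$ is an ellipsoid, and all widths are at least a constant $n_*(d,p)$, then*

$$
\mathcal E(n_1,\dots,n_L)\lesssim(n_1\cdots n_{L-1})^{-2}n_L^{-\gamma}.
$$

*(b) If $0<\eta\le1$ and $n^\eta\le n_l\le n$ for all $l$, then*

$$
\mathcal E(n_1,\dots,n_L)\lesssim n^\eta\,(n_1\cdots n_{L-1})^{-2}n_L^{-\gamma}.
$$

The proof occupies Section 5.

**Theorem 3.3.** *(a) Let $\Omega_1=\Omega\cap D$, where $D$ is an ellipsoid whose boundary meets $\Omega$. If all widths are at least $n_*(d,p)$, then*

$$
\mathcal E(n_1,\dots,n_L)\asymp(n_1\cdots n_{L-1})^{-2}n_L^{-\gamma}.
$$

*(b) Let $\Omega_1\neq\emptyset$ have smooth boundary $\Gamma$, with $\overline\Omega_1\subset\Omega$. Assume that $p=2$, or that the Gaussian curvature of $\Gamma$ vanishes nowhere. Then, for every $\eta>0$,*

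$$
n^{-(2L-2+\gamma)}\lesssim\mathcal E(n,\dots,n)\lesssim n^{-(2L-2+\gamma)+\eta}.
$$

*Proof.* A closed smooth hypersurface has a definite second fundamental form at a point farthest from the origin. Thus Lemma 3.1 applies in (b), and it clearly applies in (a). The upper bounds are Lemma 3.2. ∎

**Corollary 3.4.** *In the setting of Theorem 3.3(b), the least total number of neurons with which $L$ hidden layers reach $L^p$ accuracy $\varepsilon$ is*

$$
\varepsilon^{-p/(2L-2+\gamma)+o(1)}\qquad(\varepsilon\to0).
$$

*In the setting of Theorem 3.3(a), this number has the exact order $\varepsilon^{-p/(2L-2+\gamma)}$. In that setting, the least value of $\mathcal E$ over fully connected architectures with $L$ hidden layers and at most $W$ parameters has, as $W\to\infty$, the order $W^{-L}$ for even $L$ and $W^{-(L-1+\gamma)}$ for odd $L$.*

*Proof.* For the neuron counts, bound each width by the total in Lemma 3.1, and use equal widths in Lemma 3.2. For the parameter counts, the lower bounds follow from $n_{2i-1}n_{2i}\le W$, $n_L\le W$, and $\gamma<2$. They are attained when the odd layers have widths of order $W$ and the even layers have constant width. ∎

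**Remark 3.5.** A network with $W$ nonzero weights needs at most $W$ neurons per layer. By Lemma 3.1, the complexity (1.1) is therefore possible only if $2L-2+\gamma\ge\beta/(d-1)$, even when the interface is a sphere.

**Remark 3.6.** The upper bounds do not control the size of the weights, and the approximations may overshoot, unlike those of [3]. We do not determine the rate for $p<2$, or for $p>2$ when the Gaussian curvature has zeros. We also leave open whether the factor $n^\eta$ can always be removed.

## 4. Proof of Lemma 3.1

Points of $\mathbb R^d$ are written $(u,z)\in\mathbb R^m\times\mathbb R$. We use $\hat f(\xi)=\int f(\mathbf x)e^{-i\xi\cdot\mathbf x}d\mathbf x$ and $J=\{\lambda\in\mathbb R:1/2\le|\lambda|\le2\}$.

### 4.1. One hidden layer

**Lemma 4.1.** *Let $H$ be a nonsingular symmetric $m\times m$ matrix, let $\lambda_0=\|H^{-1}\|^{-1}$, and let $B\subset\mathbb R^d$ be the ball of radius $r\le1$ about the origin. Let $q$ range over a bounded subset of $C^\infty([-1,1]^m)$, with $q(0)=0$ and $\|\nabla^2q-H\|\le\lambda_0/2$. Then, uniformly in $q$, every $d$–$n$–$1$ ReLU NN function satisfies*

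$$
\int_B|\Theta(z-q(u))-\mathcal N|^p\gtrsim n^{-\gamma}.
$$

*Proof.* Let $B_i$ be the concentric ball of radius $ir/4$. Let $R$ be large, and let $A$ denote an arbitrarily large fixed exponent. Put

$$
\Delta h(u,z)=h(u,z+1/R)-2h(u,z)+h(u,z-1/R).
$$

Applied to $\Theta(z-q(u))$, this difference gives $D_0(R(z-q(u)))$, where $D_0=\mathbf 1_{[-1,0)}-\mathbf 1_{[0,1)}$.

*Step 1: a test function.* Since $\hat D_0\ne0$ on $J$, there is a real Schwartz function $\zeta$ with spectrum in $J$ and $\int D_0\zeta=1$. Choose $b\in C_c^\infty(\mathbb R^m)$ with $\int b=1$ and with support so small that the graph of $q$ over it lies within $r/8$ of the origin. Define

$$
\Phi(u,z)=b(u)\,\zeta\big(R(z-q(u))\big).
$$

Then $\|\Phi\|_{p'}\lesssim R^{-1/p'}$, where $1/p+1/p'=1$, and $\|\Phi\|_{L^2(\mathbb R^d\setminus B_1)}\lesssim R^{-A}$. For $\xi=(\xi',\xi_d)$,

$$
\hat\Phi(\xi)=R^{-1}\hat\zeta(\xi_d/R)\,\mathcal I(\xi),\qquad \mathcal I(\xi)=\int b(u)e^{-i(\xi'\cdot u+\xi_dq(u))}du .
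$$

Suppose that $\xi_d/R\in J$. Write $|\mathcal I|^2$ as a double integral over $u$ and $u+v$. As $|\nabla q(u+v)-\nabla q(u)|\ge\lambda_0|v|/2$, integration by parts in $u$ gives

$$
|\mathcal I|^2\lesssim\int(1+R|v|)^{-A}dv\lesssim R^{-m}.
$$

When $|\xi'|$ exceeds a large multiple of $R$, direct integration by parts gives $|\mathcal I|\lesssim|\xi'|^{-A}$. Hence

$$
|\hat\Phi(\xi)|\lesssim R^{-1-m/2}(1+|\xi'|/R)^{-A}\,\mathbf 1_J(\xi_d/R). \tag{4.1}
$$

*Step 2: directional filters.* Set $c_1=r/(16m)$ and $k=\lfloor c_1R/4\rfloor$. For $j=1,\dots,m$, define

$$
t_j=\frac{c_1}k\sqrt{\xi_j^2+\xi_d^2},\qquad w_j=1-\Big(\frac{\sin t_j}{t_j}\Big)^2 .
$$

Let $\beta_k(w)=\sum_{i=k}^{2k}\binom{2k}iw^i(1-w)^{2k-i}$. For $\alpha\in\{0,\dots,k\}^m$, let $M_\alpha$ be the Fourier multiplier with symbol

$$
\mu_\alpha(\xi)=\prod_{j=1}^m\beta_k(w_j)\left(\frac{(\xi_d+i\xi_j)^2}{\xi_d^2+\xi_j^2}\right)^{\alpha_j}.
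$$

These operators have four properties.

(i) *$M_\alpha$ is a contraction on $L^2$, and its kernel is supported in $\overline B_1$.* For real $\xi$, both $w_j$ and $\beta_k(w_j)$ lie in $[0,1]$, so $|\mu_\alpha|\le1$. The functions $w_j$ and $w_j/(\xi_j^2+\xi_d^2)$ are entire and are $O(e^{2c_1|\operatorname{Im}\xi|/k})$. The polynomial $\beta_k$ has degree at most $2k$ and is divisible by $w^k$. Thus $\mu_\alpha$ is entire and is bounded by a polynomial in $|\xi|$ times $e^{4mc_1|\operatorname{Im}\xi|}$. By the Paley–Wiener–Schwartz theorem, the kernel is a distribution supported in the ball of radius $4mc_1=r/4$.

(ii) *$\|M_\alpha^*M_\alpha\Phi-\Phi\|_2\lesssim R^{-A}$.* On the support of $\hat\Phi$ we have $t_j\ge2$, so $w_j\ge3/4$. Hoeffding's bound for binomial tails gives $1-\beta_k(w_j)\le e^{-k/4}$.

(iii) *If $h(\mathbf x)=h_0(\theta\cdot\mathbf x)$ is a continuous ridge function, then $M_\alpha h$ is a scalar multiple of $M_0h$.* The convolution of $h$ with a compactly supported distribution depends only on the pushforward of that distribution under $\mathbf x\mapsto\theta\cdot\mathbf x$. It therefore depends only on the symbol restricted to the line $\mathbb R\theta$. On that line, each fraction in $\mu_\alpha$ is constant. The exception is $\theta_j=\theta_d=0$ for some $j$, and then all the symbols vanish on the line.

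(iv) *$\|\sum_\alpha c_\alpha M_\alpha\Phi\|_2^2\lesssim R^{-1}\sum_\alpha|c_\alpha|^2$.* Substitute $\xi_j=\xi_d\tan\vartheta_j$. The $j$-th fraction becomes $e^{2i\vartheta_j}$, and the Jacobian is $|\xi_d|^m\prod_j(1+\tan^2\vartheta_j)$. By Plancherel's theorem and (4.1), the left side is at most a constant times

$$
R^{-2-m}R^{m+1}\int_{(-\pi/2,\pi/2)^m}\Big|\sum_\alpha c_\alpha e^{2i\alpha\cdot\vartheta}\Big|^2d\vartheta .
$$

The exponentials are orthogonal, which proves (iv).

*Step 3: a dimension count.* Let $f=\mathbf 1_{B_3}\Delta\mathcal N$. The function $\Delta\mathcal N$ is a sum of $n$ ridge functions. By (i) and (iii), all the functions $\mathbf 1_{B_2}M_\alpha f$ lie in one subspace of $L^2(\mathbb R^d)$ of dimension at most $n$. Let $\mathcal P$ be the orthogonal projection onto it.

The dual form of (iv) says that $\sum_\alpha|\langle e,M_\alpha\Phi\rangle|^2\lesssim R^{-1}$ for every unit vector $e$. Summing over an orthonormal basis of the subspace gives

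$$
\sum_\alpha\|\mathcal PM_\alpha\Phi\|_2^2\lesssim n/R .
$$

Hence $\|\mathcal PM_\alpha\Phi\|_2^2\lesssim nR^{-m-1}$ for some $\alpha$. By (i), the $L^2$ norm of $M_\alpha\Phi$ outside $B_2$ is $O(R^{-A})$. Together with (ii), this yields

$$
|\langle f,\Phi\rangle|\le|\langle\mathbf 1_{B_2}M_\alpha f,\mathcal PM_\alpha\Phi\rangle|+CR^{-A}\|f\|_2\lesssim\big(nR^{-m-1}\big)^{1/2}\|f\|_2 . \tag{4.2}
$$

*Step 4: conclusion.* Suppose that $\|\Theta(z-q)-\mathcal N\|_{L^p(B)}\le c_0R^{-1/p}$, where $c_0$ is a small constant. On $B_3$, the function $f$ is then within $4c_0R^{-1/p}$ of $D_0(R(z-q))$ in $L^p$. The latter function has inner product $1/R$ with $\Phi$. By Hölder's inequality,

$$
\langle f,\Phi\rangle\ge\frac1{2R},\qquad\|f\|_p\lesssim R^{-1/p}.
$$

If $m\ge2$, use $\|f\|_2\lesssim\|f\|_p$ in (4.2) to get $n\gtrsim R^{m-1+2/p}$.

If $m=1$, note that $f$ vanishes at distance more than $1/R$ from the $n$ breaking lines of $\mathcal N$. Its support thus has measure $O(n/R)$, so $\|f\|_2\lesssim(n/R)^{1/2-1/p}R^{-1/p}$. Now (4.2) gives $n^{1-1/p}\gtrsim R^{1/2}$.

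In both cases $R\lesssim n^\gamma$. Our supposition therefore fails when $R$ is a sufficiently large multiple of $n^\gamma$, which proves the lemma. ∎

### 4.2. Any number of hidden layers

We show that a fixed proportion of the curved piece of $\Gamma$ passes through cells to which Lemma 4.1 applies.

*Proof of Lemma 3.1.* After a rigid motion, $\chi=\Theta(y-g(x))$ almost everywhere near the origin, where $(x,y)\in\mathbb R^m\times\mathbb R$, $g(0)=0$, and $H=\nabla^2g(0)$ is diagonal and nonsingular. Put $\lambda_0=\|H^{-1}\|^{-1}$. Fix a small cube $U$ about $0$ on which $\|\nabla^2g-H\|\le\lambda_0/2$. Let

$$
K=\prod_{l<L}(2n_l+1),\qquad\rho=c_2/K,\qquad h=\lambda_0/10 .
$$

The grid $4\rho\mathbb Z^m\cap\frac12U$ has $T^m$ points, where $T\asymp1/\rho$. Take the constant $c_2$ so small that $T\ge6mK$.

Over each grid line in direction $e_i$, consider the three plane curves

$$
y=g(x)+jh\rho^2\cos\frac{\pi x_i}{2\rho},\qquad j=-1,0,1,\quad x\in U.
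$$

Since $|\partial_i^2g|\ge\lambda_0/2>h\pi^2/4$, each curve is strictly convex or strictly concave. An affine function therefore vanishes on it identically or at no more than two points. By induction on the layers, fewer than $K$ points cut the curve into arcs, each lying in one cell.

Call a grid point $a$ *bad* if one of the curves over a grid line through $a$ has a cut point with $|x-a|\le\rho$. Each cut point makes at most one grid point bad. So at most $3mKT^{m-1}\le T^m/2$ grid points are bad.

Let $a$ be any other grid point. The cosine equals $1$ at $a$ and $0$ at $a\pm\rho e_i$. Hence the points

$$
(a,\ g(a)\pm h\rho^2),\qquad(a\pm\rho e_i,\ g(a\pm\rho e_i)),\quad i=1,\dots,m,
$$

are linked by uncut arcs and lie in a single cell. So does their convex hull. Introduce coordinates by

$$
x=a+\rho u,\qquad y=g(a)+\rho\nabla g(a)\cdot u+\rho^2z .
$$

The interface becomes $z=q_a(u)$, and the functions $q_a$ satisfy the hypotheses of Lemma 4.1 uniformly. The points above become $(0,\pm h)$ and $(\pm e_i,q_a(\pm e_i))$. Since $q_a$ is uniformly bounded, their convex hull contains a ball about the origin of a fixed radius $r\le1$.

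On this ball, $\mathcal N$ is a $d$–$n_L$–$1$ ReLU NN function. The change of variables has Jacobian $\rho^{m+2}$, and the images of the balls for different $a$ are disjoint. Lemma 4.1 gives

$$
\|\chi-\mathcal N\|_{L^p(\Omega)}^p\gtrsim T^m\rho^{m+2}n_L^{-\gamma}\asymp K^{-2}n_L^{-\gamma}.\qquad∎
$$

## 5. Proof of Lemma 3.2

By Lemma 2.1, it suffices to construct gated networks. If the Gaussian curvature of $\partial D$ vanishes nowhere, then its second fundamental form is definite everywhere, because it is definite somewhere on each component. For $p>2$, all local graph functions of $\partial D$ therefore have definite Hessians.

We use Rosenthal's inequality [14]: the mean $\bar Y_k$ of $k$ independent copies of a random variable $Y$ satisfies

$$
\mathbb E|\bar Y_k-\mathbb EY|^p\lesssim(\mathbb EY^2/k)^{p/2}+k^{1-p}\,\mathbb E|Y|^p. \tag{5.1}
$$

By integration and Jensen's inequality, a random function with uniformly bounded $L^p$ norm satisfies

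$$
\mathbb E\|\bar Y_k-\mathbb EY\|_p^p\lesssim k^{-p/2}. \tag{5.2}
$$

### 5.1. The last hidden layer

Let $\mathcal S_J$ be the space of real Schwartz functions $F(v,\tau)$ on $\mathbb R^m\times\mathbb R$ whose spectrum in $\tau$ lies in $J$. Let $\Pi=\mathbf 1_{[0,1)}$, and note that $\hat\Pi\neq0$ on $J$. Fourier inversion, with the frequency of $v$ written as $-\lambda\xi$, represents $F\in\mathcal S_J$ by slabs:

$$
F(v,\tau)=\iint w_F(\xi,t)\,\Pi(\tau-\xi\cdot v-t)\,d\xi\,dt, \tag{5.3}
$$

where

$$
w_F(\xi,t)=(2\pi)^{-d}\int_J|\lambda|^m\,\frac{\hat F(-\lambda\xi,\lambda)}{\hat\Pi(\lambda)}\,e^{i\lambda t}d\lambda .
$$

The linear map $F\mapsto w_F$ is continuous from $\mathcal S_J$ to the real Schwartz functions.

Let $q$ be smooth near a closed cube $U\subset\mathbb R^m$, and let $T_s(u)=q(s)+\nabla q(s)\cdot(u-s)$ be its tangent function at $s$. A *step sum* is a function

$$
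\sum_jc_j\,\Theta\big(z-T_{s_j}(u)-\alpha_j\cdot u-\beta_j\big),\qquad s_j\in U,\ \alpha_j\in\mathbb R^m,\ c_j,\beta_j\in\mathbb R. \tag{5.4}
$$

**Lemma 5.1.** *If $p>2$, assume that $\nabla^2q$ is definite on $U$. Let $\Psi_R$, $R=1,2,4,\dots$, be a bounded family in $\mathcal S_J$, vanishing when the first variable is outside a fixed compact subset of the interior of $U$. Put*

$$
f(u,z)=\sum_R\Psi_R\big(u,R(z-q(u))\big).
$$

*(a) For every $n$ there is a random step sum $f_n$ with $O(n)$ terms such that, uniformly for $u$ in a given bounded set,*

$$
\mathbb E\int_{\mathbb R}|f(u,z)-f_n(u,z)|^p\,dz\lesssim n^{-\gamma}.
$$

*(b) Let $q$ depend on a parameter $a$ in a ball, with uniform bounds on all derivatives in $(a,u)$ and, if $p>2$, on the inverse Hessian. For every $\eta>0$, statement (a) holds uniformly in $a$ with $n^{-\gamma+\eta}$ in place of $n^{-\gamma}$, and with random $s_j,\alpha_j,\beta_j$ that do not depend on $a$. The coefficients $c_j(a)$ and their derivatives of each order are bounded independently of $j$, $n$, and the sample.*

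*Proof. Step 1: one scale as an expectation.* Choose $b\in C_c^\infty(\mathbb R^m)$ with small support and $\int b=1$. For $s\in U$, put

$$
F_{R,s}(v,\tau)=b(v)\,\Psi_R\Big(s+\tfrac v{\sqrt R},\ \tau-\int_0^1(1-\theta)\,v^{T}\nabla^2q\big(s+\tfrac{\theta v}{\sqrt R}\big)v\,d\theta\Big).
$$

This is a bounded family in $\mathcal S_J$, and in case (b) so are its derivatives in $a$. By Taylor's formula,

$$
\Psi_R\big(u,R(z-q(u))\big)=R^{m/2}\int_UF_{R,s}\big(\sqrt R(u-s),\,R(z-T_s(u))\big)\,ds .
$$

Draw $s$ uniformly from $U$. Independently, draw $(\xi,t)$ with density proportional to $(1+|\xi|+|t|)^{-2m-3}$. By (5.3), the left side above is the expectation of

$$
Y=c(s,\xi,t)\,\Pi\big(R(z-T_s(u))-\sqrt R\,\xi\cdot(u-s)-t\big),\qquad|c|\lesssim R^{m/2}.
$$

Each $Y$ is a step sum with two terms. In case (b), the derivatives of $c$ in $a$ are also $O(R^{m/2})$.

*Step 2: overlap of the slabs.* Fix $u$, and let $\pi(z)$ be the probability that the factor $\Pi$ equals $1$. Then $\int\pi\,dz=1/R$. We claim that

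$$
\|\pi\|_{L^{p/2}(\mathbb R)}\lesssim R^{1/\gamma-m-2/p}. \tag{5.5}
$$

For $p=2$ this has just been observed. For $p>2$, condition on $(\xi,t)$. In the variable $z$, the slab is an interval of length $1/R$ starting at

$$
h(s)=T_s(u)+R^{-1/2}\xi\cdot(u-s)+t/R .
$$

Along a ray $s=u+\varrho\omega$ with $|\omega|=1$,

$$
\partial_\varrho h=-\varrho\,\omega^T\nabla^2q(s)\,\omega-R^{-1/2}\xi\cdot\omega .
$$

For $\varrho\ge C|\xi|R^{-1/2}$, this derivative has constant sign and modulus $\gtrsim\varrho$. Let $\phi$ be the density of the image under $h$ of this part of the distribution of $s$.

If $m\ge2$, polar coordinates show that $\phi$ is bounded, since $\varrho^{m-2}$ is bounded. If $m=1$, then $\int\phi^\gamma\lesssim\int_0^C\varrho^{1-\gamma}d\varrho\lesssim1$. Thus $\|\phi\|_\nu\lesssim1$, where $\nu=p/2$ for $m\ge2$ and $\nu=\gamma$ for $m=1$. In both cases $1\le\nu\le p/2$, and Young's inequality gives

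$$
\|\phi*\mathbf 1_{[0,1/R)}\|_{p/2}\lesssim R^{-1-2/p+1/\nu}=R^{1/\gamma-m-2/p}.
$$

The remaining values of $s$ have probability $O(|\xi|^mR^{-m/2})$. By Minkowski's inequality, they contribute $O(|\xi|^mR^{-m/2-2/p})$ to the norm. Since $1/\gamma\ge m/2$ and $\mathbb E|\xi|^m<\infty$, averaging over $(\xi,t)$ proves (5.5).

For $k\ge R^{1/\gamma}$, it follows from (5.1), (5.5), and (3.1) that

$$
\mathbb E\int|\bar Y_k-\mathbb EY|^pdz\lesssim\frac1R\Big(\frac{R^{1/\gamma}}k\Big)^{p/2}+\frac{R^{mp/2-1}}{k^{p-1}}\lesssim\frac1R\Big(\frac{R^{1/\gamma}}k\Big)^{p/2}. \tag{5.6}
$$

*Step 3: summation over scales.* Put $R_*=n^\gamma$. The terms of $f$ with $R>R_*$ have total $L^p(dz)$ norm $O(R_*^{-1/p})$, and we discard them. For $R\le R_*$, use $k_R=\lceil n(R/R_*)^\kappa\rceil$ samples, where $0<\kappa\le1/10$. Then $k_R\ge R^{1/\gamma}$ and $\sum k_R\lesssim n$. The resulting coefficients and their parameter derivatives are $O(R^{m/2}/k_R)=O(1)$.

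By (5.6), the error at scale $R$, measured in $L^p$ of the sample and of $z$, is at most

$$
C\,R_*^{-1/p}(R/R_*)^{\frac1{2\gamma}-\frac1p-\frac\kappa2}.
$$

Unless $d=p=2$, the last exponent is positive for small $\kappa$, and summation proves (a) and (b). If $d=p=2$, the sum is $O(n^{-1/2+\kappa/2})$, which proves (b).

*Step 4: part (a) for $d=p=2$.* Here we stratify the samples, following [11]. Let $k=k_R\ge R$ and $\delta=(R/k)^{1/5}$. Write $Y=c\,\Pi(Rz-\ell(u))$ with $\ell$ affine. The samples with $|\xi|+|t|>1/\delta$ form one class, of probability $O(\delta)$.

Divide $U$ into $O(\sqrt R)$ intervals of length at most $R^{-1/2}$. For any other sample, with $s$ in the interval centered at $s_0$,

$$
\ell'=Rq'(s_0)+O(\sqrt R/\delta),\qquad\ell(s_0)=Rq(s_0)+O(1/\delta),\qquad c/\sqrt R=O(1).
$$

Classify these samples by the interval and by these three numbers rounded to multiples of $\delta$. This gives $O(R\delta^{-5})=O(k)$ classes. Each has squared diameter $O(\delta)$ in $L^2(dz)$, while the first class has squared diameter $O(1)$.

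From a class of probability $p_i>0$, take $\lceil kp_i\rceil$ independent samples, and weight their mean by $p_i$. The resulting estimator is unbiased and has $O(k)$ terms. Its mean squared error is

$$
O(\delta/k)=O\big(n^{-1}(R/n)^{(1-6\kappa)/5}\big).
$$

The square roots of these bounds sum to $O(n^{-1/2})$, as required. ∎

Fix a real even Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-\frac12,\frac12]$ and $\hat\varphi=0$ outside $[-1,1]$. Put $S=\Theta*\varphi$ and $\psi(t)=S(2t)-S(t)$. Then $\psi$ is a Schwartz function with spectrum in $J$, and

$$
\Theta(t)-S(t)=\sum_{R=1,2,4,\dots}\psi(Rt)\quad\text{in }L^p(\mathbb R).
$$

**Lemma 5.2.** *Let $U=[-2,2]^m$, and let $q$ be as in Lemma 5.1, with $q(0)=0$ and $\nabla q(0)=0$. Then both conclusions of that lemma hold for $f(u,z)=\Theta(z-q(u))$ and $u\in[0,1]^m$.*

*Proof.* Let $b_1$ be a smooth cutoff supported inside $U$ and equal to $1$ on $[0,1]^m$. Lemma 5.1, with $\Psi_R(u,\tau)=b_1(u)\psi(\tau)$, handles $(\Theta-S)(z-q(u))$. For the remaining part, write

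$$
S(z-q(u))=\Theta(z)+\int\varphi(t)\big(\Theta(z-t)-\Theta(z)\big)dt+\sum_{R=\frac12,\frac14,\dots}R\,G_R(u,Rz),
$$

where $G_R(v,\tau)=R^{-1}b_1(v)[\psi(\tau-Rq(v))-\psi(\tau)]$ is a bounded family in $\mathcal S_J$. The series telescopes, and its remainder $S(R(z-q))-S(Rz)$ has $L^p(dz)$ norm $O(R^{1-1/p})$.

In the integral, sample $t$ from the Cauchy distribution. In the series, apply (5.3), sample $R$ with probability proportional to $R^{1/2}$, and sample $(\xi,t)$ as before. This gives a slab of width $1/R$ with a coefficient of size $O(R^{1/2})$. Both random functions have uniformly bounded norms in $L^p(dz)$. Both are step sums, because $T_0=0$.

By (5.2), $n$ samples of each contribute $O(n^{-p/2})\le O(n^{-\gamma})$ to the expected $p$-th power of the error. The sampling laws do not depend on $a$, and the coefficients have bounded derivatives in $a$. ∎

### 5.2. One hidden layer

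*Proof of Lemma 3.2 for $L=1$.* By a partition of unity, $\mathbf 1_D$ is the sum of a function in $C_c^\infty$ and finitely many functions which, in suitable orthogonal coordinates, have the form

$$
A(u,z-q(u))\,\Theta(z-q(u)),\qquad A\in C_c^\infty(\operatorname{int}U\times\mathbb R).
$$

Decompose each of them by convolution in $z$ with $\varphi(z)$ and with $R\psi'(Rz)$, $R=1,2,4,\dots$. The part at scale $R$ is $\Psi_R(u,R(z-q(u)))$, where the Fourier transform of $\Psi_R(u,\cdot)$ is

$$
\hat\psi(\lambda)\Big(A(u,0)+\int_0^\infty\partial_tA(u,t)\,e^{-i\lambda Rt}dt\Big).
$$

Integration by parts shows that all derivatives of this expression in $(u,\lambda)$ are bounded uniformly in $R$. Thus Lemma 5.1(a) applies.

What remains is a Schwartz function on $\mathbb R^d$, which we treat as in [1]. On $\Omega$, a cosine of frequency $\xi$ is an integral of half-space indicators with total mass $O(1+|\xi|)$. By Fourier inversion, the remainder is therefore the expectation of a bounded multiple of a random half-space indicator, and (5.2) applies.

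Some realization is thus a combination of $O(n)$ half-space indicators whose error has $p$-th power $O(n^{-\gamma})$. ∎

### 5.3. The first $L-1$ hidden layers

From now on $L\ge2$. Given positive integers $k_1,\dots,k_L$, put $P_l=k_1\cdots k_l$ and $P=P_{L-1}$.

**Lemma 5.3.** *Fix integers $r,K\ge1$. Let $w$ and $wv$ be affine functions, with $w>0$ and $|v|\le K$ on a set $G\subset\Omega$. Put $a_l=\lfloor P_lv\rfloor/P_l$. There is a gated network of widths $O(k_1),\dots,O(k_{L-1})$ such that each $V_l$ contains functions agreeing on $G$ with*

$$
w\,a_l^{\,i}\,v^j,\qquad0\le i\le r,\quad j=0,1 .
$$

*Proof.* Set $a_0=-K$, so that the assertion holds for $l=0$. On $G$ we have $a_l=a_{l-1}+t/P_l$ for an integer $t$ between $0$ and $t_l$, where $t_1=2Kk_1$ and $t_l=k_l-1$ for $l>1$. Telescoping gives

$$
wa_l^iv^j=wa_{l-1}^iv^j+\sum_{t=1}^{t_l}wv^j\Big[\Big(a_{l-1}+\frac t{P_l}\Big)^i-\Big(a_{l-1}+\frac{t-1}{P_l}\Big)^i\Big]\,\Theta\Big(w\Big(v-a_{l-1}-\frac t{P_l}\Big)\Big).
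$$

By induction, every term agrees on $G$ with a unit over $V_{l-1}$. ∎

### 5.4. Ellipsoids

*Proof of Lemma 3.2(a) for $L\ge2$.* After an affine change of variables, $D$ is the unit ball and $\Omega$ is still bounded. The $2d$ cones $\{\pm x_i\ge|x_j|\text{ for all }j\ne i\}$ partition space up to a null set. It suffices to approximate $\mathbf 1_{D\cap G}$ for $G=\Omega\cap\{x_d\ge|x_j|\text{ for all }j<d\}$.

On $G$, put

$$
w=1+x_d,\qquad v=\frac{(x_1,\dots,x_m)}w\in[-1,1]^m,\qquad y=\frac{1-x_d}w .
$$

This projective map takes the ball to the paraboloid $\{y>|v|^2\}$, and $d\mathbf x\lesssim dv\,dy$ on $G$. The functions $w$, $wv$, and $wy$ are affine in $\mathbf x$. Rounding componentwise, define

$$
a=\lfloor Pv\rfloor/P,\qquad u=P(v-a)\in[0,1)^m,\qquad z=P^2\big(y-2a\cdot v+|a|^2\big).
$$

Then $z-|u|^2=P^2(y-|v|^2)$, so $\mathbf 1_D=\Theta(z-|u|^2)$ almost everywhere on $G$. Apply Lemma 5.3 with $r=2$ to each coordinate of $v$, and carry $wy$ along. Then $w$, $wu$, and $wz$ agree on $G$ with elements of $V_{L-1}$.

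By Lemma 5.2(a), there are constants $c_j$ and affine functions $\ell_j$, $O(k_L)$ in number, such that

$$
\int_{[0,1]^m\times\mathbb R}\Big|\Theta(z-|u|^2)-\sum_jc_j\Theta(\ell_j(u,z))\Big|^p du\,dz\lesssim k_L^{-\gamma}.
$$

On $G$, the function $\Theta(\ell_j(u,z))=\Theta(w\,\ell_j(u,z))$ agrees with a unit of layer $L$. Let $I$ count the violated inequalities $\pm x_j\le x_d$. It is computed in the first layer and carried along, so (2.1) restricts these units to $G$.

For fixed $v$ we have $dy=P^{-2}dz$, and $u$ is uniformly distributed when $v$ is uniform on $[-1,1]^m$. The error therefore has $p$-th power $O(P^{-2}k_L^{-\gamma})$. The widths are $O(k_l)$, with constants depending only on $d$ and $p$. Taking $k_l=\lfloor cn_l\rfloor$ for a small $c=c(d,p)$ completes the proof. ∎

### 5.5. General smooth interfaces

*Proof of Lemma 3.2(b) for $L\ge2$.* We may assume that $n$ is large. Put $\eta'=\eta/(2Ld+1)$ and $\delta=1/\lceil n^{\eta'}\rceil$. Fix $r\ge2$ such that $\eta'(r+1)\ge2L+1$. Divide $\Omega$ into cubes of side $\delta$. For each cube we build a gated network of widths $O(k_l)$ that vanishes outside the cube, where

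$$
k_l=\lfloor c\,\delta^dn_l\rfloor .
$$

For small $c$, these networks fit side by side within the widths $n_l/2$. Since $n_l\ge n^\eta$, we have $k_l\ge1/\delta$ for large $n$. If a cube does not meet $\partial D$, then $\chi$ is constant on it, and (2.1) represents it exactly.

*Step 1: local approximation.* On a cube meeting $\partial D$, a permutation and reflection of coordinates gives $\chi=\Theta(y-g(x))$ almost everywhere, with uniform bounds on all derivatives of $g$. Replace $g$ by its Taylor polynomial of degree $r$ at the center $x_0$ of the base of the cube. Over all cubes, this changes $\chi$ on a set of measure $O(\delta^{r+1})=O(n^{-2L})$.

Put $a=\lfloor Px\rfloor/P$, $u=P(x-a)$, and

$$
z=P^2\big[y-g(a)-\nabla g(a)\cdot u/P\big],\qquad q_a(u)=P^2\big[g(a+u/P)-g(a)-\nabla g(a)\cdot u/P\big].
$$

Then $\Theta(y-g(x))=\Theta(z-q_a(u))$. All points $a+s/P$ with $s\in[-2,2]^m$ lie within $O(\delta)$ of $x_0$. By Taylor's formula, the family $q_a$ satisfies the hypotheses of Lemma 5.2(b), uniformly in $P$ and in the cube.

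Apply that lemma with $k_L$ and $\eta'$ in place of $n$ and $\eta$, and integrate its bound over $x$, using $dy=P^{-2}dz$. We obtain one choice of $s_j,\alpha_j,\beta_j$, common to all $a$, for which

$$
\sum_jc_j(a)\,\Theta\big(z-T_{s_j}(u)-\alpha_j\cdot u-\beta_j\big) \tag{5.7}
$$

approximates $\Theta(y-g(x))$ on the cube with an error whose $p$-th power is $O(\delta^mP^{-2}k_L^{-\gamma+\eta'})$. Here $T_s$ is the tangent function of $q_a$.

Replace each $c_j$ by its Taylor polynomial of degree $r$ at $x_0$. This changes (5.7) uniformly by $O(n\delta^{r+1})=O(n^{-2L})$.

*Step 2: realization by $L$ hidden layers.* Let $\theta$ range over $\{0,\dots,r\}^m$. Every polynomial of degree at most $r$ in $x$ is a sum of univariate polynomials of degree at most $r$ in the variables $\theta\cdot x$. Indeed, by duality, a failure of the powers $(\theta\cdot x)^i$ to span the forms of degree $i\le r$ would give a nonzero form of degree $i$ vanishing on this grid.

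Apply Lemma 5.3, with $w=1$ and $G=\Omega$, to each $\theta\cdot x$, and carry $y$ along. With $a_\theta=\lfloor P\theta\cdot x\rfloor/P$, the space $V_{L-1}$ then contains

$$
x,\quad y,\quad a,\quad u,\quad a_\theta^{\,i},\quad a_\theta^{\,i}\;\theta\cdot x\qquad(0\le i\le r).
$$

It also contains the integer-valued functions $I_\theta=P(a_\theta-\theta\cdot a)=\lfloor\theta\cdot u\rfloor$, which take values in $\{0,\dots,mr\}$.

Divide the cube into the $O(1)$ sets on which all the $I_\theta$ are constant. On such a set, $\theta\cdot a$ differs from $a_\theta$ by a constant. Hence every polynomial of degree at most $r$ in $a$ agrees there with an element of $V_{L-1}$. This covers the coefficients $c_j(a)$.

Next, write $g(x)=\sum_\theta g_\theta(\theta\cdot x)$ and $b_\theta=\theta\cdot(a+s/P)$. Then

$$
z-T_s(u)=P^2\Big(y-\sum_\theta\big[g_\theta(b_\theta)+g_\theta'(b_\theta)(\theta\cdot x-b_\theta)\big]\Big).
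$$

For fixed $s$, the difference $b_\theta-a_\theta$ is constant on the set. So this function too agrees there with an element of $V_{L-1}$, and each term of (5.7) agrees there with a unit of layer $L$.

Finally, use the $I_\theta$ and the number of violated inequalities defining the cube as the digits of a single integer-valued function $I\in V_{L-1}$. Each of the sets is a level set of $I$, so (2.1) restricts the units to it. The last layer has $O(k_L)$ units in total.

*Step 3: summation over cubes.* Only $O(\delta^{-m})$ cubes meet $\partial D$. Since $\gamma<2$,

$$
\mathcal E(n_1,\dots,n_L)\lesssim P^{-2}k_L^{-\gamma+\eta'}+n^{-2L}\lesssim\delta^{-2Ld}\,n^{\eta'}(n_1\cdots n_{L-1})^{-2}n_L^{-\gamma}.
$$

As $\delta^{-2Ld}n^{\eta'}\lesssim n^\eta$, the lemma follows. ∎

## 6. Examples

We take $p=2$, so that $\mathcal E$ is the least squared error. The first two interfaces are examples from [3].

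### 6.1. A circle in two dimensions

Theorem 3.3(a) gives $\mathcal E(n_1,n_2)\asymp n_1^{-2}n_2^{-1}$. The $2$–$n$–$1$–$1$ function of [3], built on a regular $n$-gon, attains the order $n^{-2}$. By Corollary 3.4, this order is optimal among fully connected networks with two hidden layers and $O(n)$ parameters.

It is not optimal for $O(n)$ neurons. With that budget, the best orders for one, two, and three hidden layers are $n^{-1}$, $n^{-3}$, and $n^{-5}$.

### 6.2. A sphere in three dimensions

Let $\Omega_1=\{\mathbf x\in\Omega:|\mathbf x|<0.7\}$. Here $\mathcal E(n_1,n_2)\asymp n_1^{-2}n_2^{-1/2}$. A polytope with $n$ faces yields the bound $O(n^{-1})$. A first layer of width $n$ followed by a layer of sufficiently large constant width already attains $n^{-2}$.

With $O(n)$ neurons, the best orders for one, two, and three hidden layers are $n^{-1/2}$, $n^{-5/2}$, and $n^{-9/2}$.

### 6.3. A non-convex interface

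Let $\Omega_1$ be a solid torus with closure in $(0,1)^3$. The Gaussian curvature of its boundary changes sign. Theorem 3.3(b) still applies and gives

$$
\mathcal E(n,\dots,n)=n^{-(2L-3/2)+o(1)}
$$

for every $L$, with the same exponent as for the sphere. For smooth closed interfaces, neither convexity nor topology affects the least-squares exponent at any depth.
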